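# Quantile regression with an unknown transformation and an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study censored linear quantile regression in which the time scale is unknown and every coefficient may change with the quantile level. For a fixed number of covariates, the conditional quantiles are shown to be estimable at rate $n^{-1/2+o(1)}$, uniformly over the distribution of the covariates. The parameters need not be identifiable, and two-sided bounds on the hazards replace all smoothness assumptions.

*Key words: transformation models, censored data, regression quantiles, minimax rate.*

## 1 Introduction

Let $T$ be a failure time and $Z$ a vector of covariates with distribution $\mu$. Write $F(t|z)$ and $Q(p|z)$ for the conditional distribution and quantile functions. We consider the model
$$
\Gamma(Q(p|z))=\exp[\theta(p)^Tz], \tag{1}
$$
where the first coordinate of $z$ is 1, and both the increasing function $\Gamma$ and the vector function $\theta$ are unknown. For $\Gamma(t)=t$ this is the censored regression quantile model of Portnoy (2003) and Peng and Huang (2008). If only the intercept depends on $p$, we obtain the scale transformation model
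$$
F(t|z)=G(\Gamma(t)e^{-\beta^Tz}) \tag{2}
$$
with $G$ unspecified.

Dabrowska (2005) argued that results from transformation models are best reported as conditional quantiles, since the meaning of $\Gamma$ changes with $G$. She derived their asymptotic distribution for a known parametric core model with twice differentiable hazards. She also wrote down model (1), and left open both how to deal with its unknown transformation and how to weaken the differentiability conditions.

Existing results either restrict the parameters or identify them through a continuous covariate. In model (2), Horowitz (1996) and Ye and Duan (1997) obtained $\sqrt n$-consistent estimates of $\Gamma$ and $G$, and Chen (2002) gave a rank estimate of $\Gamma$. These papers assume a continuously distributed index and smooth densities. Chaudhuri, Doksum and Samarov (1997) estimated the direction of the slopes at a fixed level by smoothing over the covariates. Mu and He (2007) and Yin, Zeng and Li (2008) let the slopes vary with $p$, but took $\Gamma$ from the Box–Cox family. In the distributional single index model, which contains (2), Balabdaoui, Henzi and Looser (2024) obtained the rate $n^{-1/3}$ for uncensored data and covariates with a density.

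Some condition on $\mu$ is needed to estimate the parameters themselves. Suppose that $Z$ in (2) is an integer valued dose and $\beta\neq0$, and put $\psi(s)=s\exp[a\sin(2\pi\beta^{-1}\log s)]$ with $a$ small. Then $(\Gamma,G)$ and $(\psi\circ\Gamma,G\circ\psi^{-1})$ give the same distribution of the data. For doses close to the integers, the two pairs can be arbitrarily hard to distinguish. An analysis that first estimates the parameters and then substitutes them into (1) therefore cannot be uniform in $\mu$.

In this paper we show that the conditional quantiles do not suffer from this difficulty. We work in the larger model
$$
\gamma(t)^Tx=\theta(F(t|z))^Tx+\beta^Tw, \tag{3}
$$
where $x=x(z)\in R^d$ and $w=w(z)\in R^q$ are known functions of the covariates, and $\gamma,\theta,\beta$ are unknown. Model (1) corresponds to $x=z$, $\gamma=(\log\Gamma,0,\ldots,0)$ and $q=0$. Model (2) corresponds to $x\equiv1$ and $w=z$. Equation (3) also covers time varying coefficients with an unknown link. For fixed $d$ and $q$, we estimate $F$ and $Q$ with mean squared error $n^{-1+o(1)}$, whatever the distribution $\mu$. The exponent is optimal. To our knowledge, no result of this kind was available for model (1).

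The estimate is obtained by repeated least squares fits to residuals, as in boosting (Friedman, 2001). Each fit is a two-way regression, with time as one factor and the current quantile level as the other. It has of order $d\sqrt n$ parameters, and the residuals of one subject are strongly dependent, so counting parameters bounds its variance only by $dn^{-1/2}$. The main step, Lemma 1, shows that the variance is $n^{-1+o(1)}$ for every configuration of the design, including singular and nearly singular ones.

Section 2 gives the estimates and the results, Section 3 checks the conditions in several models, and the proofs are in Section 4.

## 2 Estimation

We observe $n\ge3$ independent copies of $(X,\delta,Z)$, where $X=T\wedge\tilde T$ and $\delta=1(T\le\tilde T)$. The nonnegative variables $T$ and $\tilde T$ are conditionally independent given $Z$. Follow-up ends at a fixed time $\tau$, and all quantiles are truncated at $\tau$. Put $\lambda(p)=\log(-\log(1-p))$.

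**Condition 1** There are a constant $K\ge2$ and a continuous strictly increasing function $\Gamma$ on $[0,\tau]$, with $\Gamma(\tau)=1$, such that the following hold for $\mu$-almost all $z$.

(i) For $t\in[0,\tau]$,
$$
-\log(1-F(t|z))=\int_0^{\Gamma(t)}\alpha(u,z)\,du,\qquad K^{-1}\le\alpha\le K .
$$
Either $\Gamma(0)=0$, in which case we set $\iota=0$, or $K^{-1}\le\Gamma(0)\le1-K^{-1}$, in which case we set $\iota=1$.

(ii) $P(\tilde T\ge\tau|z)\ge K^{-1}$, and $P(s\le\tilde T<t|z)\le K[\Gamma(t)-\Gamma(s)]$ for $0\le s<t\le\tau$.

(iii) There are $\gamma,\theta,\beta$ such that for all $0<p<p'<1$
$$
K^{-1}\le\frac{[\theta(p')-\theta(p)]^Tx}{\lambda(p')-\lambda(p)}\le K ,
$$
and the two sides of (3) differ by at most $e(z)$ for all $t\in(0,\tau]$. We put $\varepsilon^2=Ee(Z)^2$.

If (3) holds exactly, then $\varepsilon=0$. The case $\iota=1$ allows an atom at time zero, and is used in Section 3 to discard a lower tail. The hazard $\alpha$ need only be measurable. Censoring may depend on the covariates in any way compatible with (ii). There are no moment, rank or density conditions on $x(Z)$ and $w(Z)$.

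Throughout, $c$ and $C$ denote positive constants that depend only on $K$. The estimates use $K$ and $\iota$, but not $\Gamma$, $\mu$ or $\varepsilon$. Set
$$
\kappa_n=\exp\Big\{C_1\sqrt{d\log n\,\log(d\log n)}\Big\},
$$
where $C_1$ is an absolute constant. Thus $\kappa_n=n^{o(1)}$ whenever $d=o(\log n/\log\log n)$.

**Proposition 1** Under Condition 1, the estimate $\hat F$ defined below and its quantile function $\hat Q$ satisfy
$$
E\iint(\hat F-F)^2(t|z)\,\Gamma(dt)\mu(dz)+E\iint_0^1[\Gamma(\hat Q(p|z))-\Gamma(Q(p|z))]^2\,dp\,\mu(dz)
\le C\Big[\varepsilon^2+\frac{(\kappa_n+q)\log n}{n}\Big].
$$
If $x(Z)$ takes at most $J$ values, then $\kappa_n$ may be replaced by $J\log n$.

The next result removes the integration over $t$ and $p$. It applies, for example, to the conditional median.

**Proposition 2** Under Condition 1, for each $t\in[0,\tau]$ and $p\in(0,1)$, the local estimates $\tilde F(t|\cdot)$ and $\tilde Q(p|\cdot)$ defined below satisfy
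$$
E\int(\tilde F-F)^2(t|z)\,\mu(dz)+E\int[\Gamma(\tilde Q(p|z))-\Gamma(Q(p|z))]^2\mu(dz)
\le e^{C\sqrt{\log n}}\Big[\varepsilon^2+\frac{\kappa_n+q}{n}\Big].
$$

For comparison we record the standard parametric lower bound.

**Proposition 3** Let $1\le k\le n$. Consider the distributions that satisfy Condition 1 with $\varepsilon=0$, either for $x=z\in R^k$ and $q=0$, or for $x\equiv1$ and $w=z\in R^k$. In both classes, the minimax value of $E\iint(\hat F-F)^2d\Gamma\,d\mu$ is at least $ck/n$.

We now define the estimates. They involve integers $L$ and $r$ and a constant $C_0$, which depend only on $K$ and are fixed in Section 4.

*The grid.* Let $M=r\lceil\sqrt n\,\rceil$, $t_0=0$ and $t_M=\tau$. For $0<k<M$, let $t_k$ be the empirical $k/M$ quantile of the uncensored times in $(0,\tau]$ from the first half of the sample. If these points are not defined and distinct, use any grid. The second half of the sample is divided into batches of equal size $\nu$, one for each update described below.

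We estimate the odds $R=F/(1-F)$ at the grid points, and write $R_k(z)=R(t_k|z)$. A *window* is a set $I$ of consecutive indices in $\{1,\ldots,M\}$. A vector $(y_k:k\in I)$ is *admissible* if
$$
\frac1{LM}\le y_{k+1}-y_k\le\frac LM,\qquad
\frac1L\Big(\iota+\frac kM\Big)\le y_k\le L\Big(\iota+\frac kM\Big). \tag{4}
$$
The *level* of $y_k$ is the integer $j(y_k)=\lfloor LMy_k\rfloor\in\{1,\ldots,2L^2M\}$. The coordinates of an admissible vector have distinct levels.

For one observation, put
$$
N_k=1(X\le t_k,\delta=1),\qquad Y_k=1(X\ge t_k),\qquad N_k^c=1(t_{k-1}\le X<t_k,\delta=0).
$$
The residual of a candidate sequence $y$ of odds is
$$
U_k(y)=N_k-Y_ky_k-\sum_{l\le k}N_l^cy_l .
$$

*An update.* Suppose that for each $z$ we have a window $I(z)$ of $m$ indices, a closed convex set $\mathcal C(z)$ of admissible vectors on $I(z)$, and a current estimate $y(z)\in\mathcal C(z)$. Suppose also that each observation yields a response vector $\xi=(\xi_k:k\in I(Z))$.

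Take a new batch $i=1,\ldots,\nu$. To update the estimate at $z$, add a case $i=0$ with covariate $Z_0=z$ and response zero, a device taken from Forster and Warmuth (2002). Fit the linear model
$$
\xi_{ik}\approx y_k(Z_i)\Big[\big(\gamma'_k-\theta'_{j(y_k(Z_i))}\big)^Tx(Z_i)-\beta'^Tw(Z_i)\Big],
\qquad 0\le i\le\nu,\ k\in I(Z_i), \tag{5}
$$
by ordinary least squares. Here $\gamma'_k,\theta'_j\in R^d$ and $\beta'\in R^q$ are free parameters. The fitted values are unique even if the coefficients are not. Let $u(z)$ be the fitted vector of case 0. The updated estimate is the Euclidean projection of $y(z)+u(z)/4$ on $\mathcal C(z)$. A *run* consists of $\lceil C_0\log n\rceil$ successive updates.

*The global estimate.* Divide $\{1,\ldots,M\}$ into $r$ windows of equal length and treat them from left to right. On each, perform a run with $\mathcal C(z)$ equal to the set of all admissible vectors and starting value $y_k=\iota+k/M$. The responses are $\xi_k=U_k(y(Z))$, where the coordinates of $y$ in earlier windows are held at their final values.

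Project the resulting sequence on the set of vectors admissible on $\{1,\ldots,M\}$, and call the projection $\hat R(z)$. Set $\hat F(t|z)=\hat R_k(z)/(1+\hat R_k(z))$ for $t_{k-1}\le t<t_k$, using $k=M$ at $t=\tau$.

*The local estimates.* Given an index $k(z)$, we estimate $R_{k(z)}(z)$ as follows. Put $A=\lceil\exp\sqrt{\log M}\,\rceil$ and $h=\lceil\sqrt{\log M}\,\rceil$. Choose windows
$$
\{1,\ldots,M\}=I_0\supset I_1(z)\supset\cdots\supset I_h(z)=\{k(z)\},\qquad |I_j(z)|=\lceil M/A^j\rceil .
$$
Start with $\hat R$ on $I_0$. Suppose that $y'$ is the estimate on $I'=I_{j-1}(z)$, and let $m'=|I'|$. On $I=I_j(z)$ perform a run started at $y'$, with
$$
\begin{aligned}
\mathcal C(z)&=\{y\text{ admissible}:\ |y_k-y'_k|\le 2Lm'/M,\ k\in I\},\\
\xi_k&=U_k(y')-\frac1{m'}\sum_{l\in I'}U_l(y')-Y_k(y_k-y'_k).
\end{aligned}\tag{6}
$$
Coordinates of $y'$ outside $I'$ cancel in (6). The output on $I_h(z)$ is the local estimate of $R_{k(z)}(z)$. To obtain $\tilde F(t|z)$, apply this with the index $k$ of the grid cell containing $t$, and convert the odds to a probability.

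For the quantile, put $s_0(z)=1$ and iterate
$$
s_{j+1}(z)=\Big[s_j(z)-\frac ML\Big(\tilde R^{(j)}(z)-\frac p{1-p}\Big)\Big]_1^M . \tag{7}
$$
Here $[\cdot]_1^M$ is truncation to $[1,M]$, and $\tilde R^{(j)}$ is the local estimate for $k(z)=\lfloor s_j(z)\rfloor$, computed from new batches. If $s(z)$ is the value after $\lceil L^2\log n\rceil$ steps, set $\tilde Q(p|z)=t_{\lfloor s(z)\rfloor}$.

The global estimate needs $O(\log n)$ batches, and the local ones need $O((\log n)^{5/2})$. Only linear least squares and convex quadratic programs are involved. The propositions concern rates: the constants are large, and we obtain no limit distribution. We do not know whether the factors $\kappa_n$ and $\exp(C\sqrt{\log n})$ can be removed.

## 3 Examples

In this section censoring is assumed to satisfy Condition 1 (ii).

First consider model (1), normalized so that $\Gamma(0)=0$ and $\Gamma(\tau)=1$. Suppose that the hazard rate of $\Gamma(T)$ given $Z=z$ lies between positive constants $m_1$ and $m_2$. If $s=\exp[\theta(p)^Tz]$, then $e^{\lambda(p)}=\int_0^s\alpha(u,z)du$. Consequently
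$$
\frac{d\lambda}{d\log s}=\frac{s\,\alpha(s,z)}{\int_0^s\alpha(u,z)du}\in\Big[\frac{m_1}{m_2},\frac{m_2}{m_1}\Big]
$$
almost everywhere. Parts (i) and (iii) thus follow from the hazard bounds alone. These are the bounds in Condition 1 (v) of Dabrowska (2005); her identifiability and differentiability conditions are not needed. For fixed $d$, the conditional quantiles in (1) are estimable at rate $n^{-1/2+o(1)}$. In the special case (2), the integrated squared error is at most $C(\log n+q)\log n/n$.

Tails can be left unrestricted. Let $g(Q(p|z))=\theta(p)^Tz$ for an unknown continuous increasing $g$. Consider an interval $[\tau_1,\tau_2]$, with no censoring before $\tau_1$. Suppose that $F(t|z)\in[p_1,p_2]\subset(0,1)$ on this interval, and that the difference quotients of $p\mapsto\theta(p)^Tz$ on $[p_1,p_2]$ lie between positive constants. Replace $T$ by $(T-\tau_1)_+$ and take $\Gamma(t)=\exp[g(\tau_1+t)-g(\tau_2)]$. Outside $[p_1,p_2]$, keep the slopes constant and continue the intercept linearly in $\lambda(p)$. Then Condition 1 holds with $\iota=1$ for a suitable $K$. This includes linear transformation models with a bounded index and any error density that is locally bounded away from zero and infinity.

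Next let $-\log(1-F(t|z))=\Lambda(\exp[\gamma(t)^Tz])$, where the link $\Lambda$ is unknown, $\Lambda(0)=0$, and its difference quotients lie between positive constants. This is the distribution regression model of Foresi and Peracchi (1995), with the link left unspecified. Part (iii) holds with $\theta(p)=(\log\Lambda^{-1}(e^{\lambda(p)}),0,\ldots,0)$, so the propositions apply whenever (i) holds.

Finally, in the lung cancer trial analysed by Dabrowska (2005), the survival curves of two tumor types cross, and none of the transformation models she tried was fully supported. Let $x$ be the vector of indicators of the four tumor types, and let $w$ consist of $q$ functions of the performance score. Model (3) then gives each type its own transformation and its own distribution $G$, and it permits crossing. Under Condition 1, Proposition 1 applies with $J=4$, whether or not the discrete score identifies these eight functions.

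## 4 Proofs

We begin with two inequalities for least squares, stated in notation local to them. Consider a bipartite graph with $N\ge2$ vertices, in which multiple edges are allowed. Its edge set $\mathcal E$ is divided into $\nu\ge2$ matchings. Let $\xi_e$, $e\in\mathcal E$, be random variables such that
$$
E\xi_e^2\le1,\qquad E\xi_e\xi_{e'}=0\ \text{ if $e$ and $e'$ belong to different matchings.} \tag{8}
$$
Attach a nonrandom vector $a_{ev}\in R^d$ to each edge $e$ and each of its endpoints $v$. For $\omega=(\omega_v)$ with $\omega_v\in R^d$, put
$$
u_e(\omega)=\sum_{v\in e}a_{ev}^T\omega_v .
$$
Let $\Pi$ be the orthogonal projection of $R^{\mathcal E}$ on the range of $u$, and let $\ell=2+\log(N\nu)$.

**Lemma 1** For an absolute constant $C$,
$$
E|\Pi\xi|^2\le N\exp\Big\{C\sqrt{d\ell\log(d\ell)}\Big\}.
$$

The dimension of the range gives only the bound $dN^2$. The proof uses three known devices. The choice of dense subgraphs in Step 1 follows Erdős and Simonovits (1970), and the reweighting in Step 2 follows Cohen et al. (2015). Step 4 uses the argument of Nash (1958) to bound the number of large eigenvalues of a graph whose small sets expand; compare Arora, Barak and Steurer (2015).

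*Proof.* For $\mathcal A\subset\mathcal E$ put
$$
\Psi(\mathcal A)=E\sup_\omega\sum_{e\in\mathcal A}[2\xi_eu_e(\omega)-u_e(\omega)^2].
$$
Then $\Psi(\mathcal E)=E|\Pi\xi|^2$. Let $\Psi^*(m)$ be the maximum of $\Psi(\mathcal A)$ over $|\mathcal A|\le m$. We derive a recursion for $\Psi^*$. Fix a nonempty $\mathcal A$ and numbers $\chi,\zeta>0$.

*Step 1: division into pieces.* Choose a nonempty vertex set $V$ that maximizes $e(V)/|V|^{1+\chi}$, where $e(V)$ is the number of remaining edges of $\mathcal A$ with both ends in $V$. Remove these edges and call them a *piece*. Repeat until fewer than $|\mathcal A|/4$ edges remain.

The density $D=e(V)/|V|$ of each piece is at least $|\mathcal A|/(4N^{1+\chi})$, as comparison with the full vertex set shows. The pieces have no edges in common, so
$$
\sum_{\text{pieces}}|V|\le4N^{1+\chi}. \tag{9}
$$
By maximality, any $V'\subset V$ spans at most
$$
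D|V'|(|V'|/|V|)^\chi \tag{10}
$$
edges of the piece. In Steps 2–5 we work within one piece.

*Step 2: weights.* For weights $\vartheta_e=\exp(-s_e)$ with $s_e\ge0$, put
$$
G_v=\zeta I+\sum_{e\ni v}\vartheta_ea_{ev}a_{ev}^T,\qquad b_{ev}=\vartheta_e^{1/2}G_v^{-1/2}a_{ev}.
$$
Choose $(s_e)$ to minimize $\sum_v\log\det G_v+(4d/D)\sum_es_e$. The minimum is attained because $G_v\succeq\zeta I$. The partial derivative in $s_e$ equals $4d/D-\sum_{v\in e}|b_{ev}|^2$. Hence
$$
\sum_{v\in e}|b_{ev}|^2\le4d/D,\quad\text{with equality if }\vartheta_e<1. \tag{11}
$$
Also $\sum_{e\ni v}b_{ev}b_{ev}^T\preceq I$, so the sum of all $|b_{ev}|^2$ is at most $d|V|$. It follows that at most $D|V|/4$ edges, a quarter of the piece, have $\vartheta_e<1$.

Consider the quadratic form
$$
\Sigma_V(\omega)=\sum_e\vartheta_eu_e(\omega)^2+\zeta\sum_{v\in V}|\omega_v|^2 .
$$
For $j=1,2$, let $B_j$ map the variables $\omega_v$ on side $j$ of the graph to the vector $(b_{ev}^T\omega_v)_e$, where $v$ is the endpoint of $e$ on that side. Then $\|B_j\|\le1$. Put $B=[B_1,B_2]$. In the coordinates $G_v^{1/2}\omega_v$, the matrix of $\Sigma_V$ is
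$$
\Sigma=\begin{pmatrix}I&B_1^TB_2\\B_2^TB_1&I\end{pmatrix}\succeq B^TB ,
$$
and it is positive definite. We shall show that it has few eigenvalues below $1/\ell$.

*Step 3: cells.* At most $\nu$ edges meet a vertex $v$. Discard, at $v$, those with $|b_{ev}|^2<1/(3\nu\ell^2)$. The other vectors $b_{ev}$ lie in at most $C\ell$ dyadic shells of the unit ball. By the volume bound for coverings, they can be divided into at most $h$ groups, where $h=\lceil(d\ell)^{Cd}\rceil$, such that any two members $b,b'$ of a group satisfy
$$
|b-b'|\le\frac{|b|}{\ell\sqrt{3d}} .
$$
Put $\rho=12dh\ell^2$, and discard the groups with fewer than $D/\rho$ members. The remaining groups, regarded as sets of edges, are the *cells* at $v$.

Each of the following three sums is at most $1/(3\ell^2)$:

- the sum of $|b_{ev}|^2$ over the short vectors;
- the same sum over the discarded groups, by (11);
- the sum of squared deviations of the other vectors from their cell means, since $\sum_{e\ni v}|b_{ev}|^2\le d$.

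Let $P_j$ be the orthogonal projection on the span of the indicators of the cells on side $j$. The matrix $(I-P_j)B_j$ is block diagonal over vertices, so $\|(I-P_j)B_j\|\le1/\ell$. Therefore
$$
\|B_1^TB_2-B_1^TP_1P_2B_2\|\le2/\ell .
$$
An eigenvalue of $\Sigma$ below $1/\ell$ corresponds to a singular value of $B_1^TB_2$ above $1-1/\ell$. The number of these is thus at most the number of singular values of $P_1P_2$ above $1-3/\ell$.

*Step 4: counting eigenvalues.* Give each cell $a$ the volume $|a|$. Put $n_{aa'}=|a\cap a'|$ for cells on opposite sides, and $n_{aa'}=0$ otherwise. The operator
$$
Wf(a)=|a|^{-1}\sum_{a'}n_{aa'}f(a')
$$
is substochastic, and it is self-adjoint with respect to volume. Its positive eigenvalues are the nonzero singular values of $P_1P_2$. In this step, norms and inner products refer to volume.

Put $v_0=D|V|\rho^{-1}(16\rho)^{-1/\chi}$. A family of cells with total volume $v_1\le v_0$ lies over at most $\rho v_1/D$ vertices. By (10), these span at most $v_1/16$ edges. The sum of $n_{aa'}$ over ordered pairs from the family is therefore at most $v_1/8$.

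Let $g\ge0$ have support of volume at most $v_0$. Applying the last bound to the level sets of $g^2$ gives
$$
\sum n_{aa'}\min(g(a),g(a'))^2\le\|g\|_2^2/8 .
$$
The corresponding sum with the maximum is at most $2\|g\|_2^2$. By the Cauchy–Schwarz inequality, $\langle g,Wg\rangle\le\|g\|_2^2/2$.

Now let $f\ge0$ and $\|f\|_1\le1$. The function $g=(f-1/v_0)_+$ has support of volume at most $v_0$, and
$$
f(a)f(a')\le g(a)g(a')+[f(a)+f(a')]/v_0 .
$$
Hence $\langle f,Wf\rangle\le\|f\|_2^2/2+2/v_0$. We apply this to $f_s^a=e^{-s(I-W)}1_a/|a|$, which is nonnegative and has $L_1$ norm at most 1. It gives
$$
\frac d{ds}\|f_s^a\|_2^2\le-\|f_s^a\|_2^2+\frac4{v_0},
\qquad\text{so}\qquad
\|f_s^a\|_2^2\le\frac{e^{-s}}{|a|}+\frac4{v_0}.
$$
There are at most $N\nu\le e^\ell$ cells, and their total volume is at most $2D|V|$. Thus
$$
\operatorname{tr}e^{-2\ell(I-W)}=\sum_a|a|\,\|f_\ell^a\|_2^2\le1+8\rho(16\rho)^{1/\chi}.
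$$
Each eigenvalue of $W$ above $1-3/\ell$ contributes at least $e^{-6}$ to this trace. So $\Sigma$ has at most
$$
k_0=e^6[1+8\rho(16\rho)^{1/\chi}]
$$
eigenvalues below $1/\ell$.

*Step 5: the contribution of a piece.* Put $\xi_e^0=\xi_e1(\vartheta_e=1)$. Edges at a common vertex belong to different matchings. By (8),
$$
E|B^T\xi^0|^2\le\sum|b_{ev}|^2\le d|V| .
$$
A matching has at most $|V|$ edges in the piece, so (8) also gives $E(z^T\xi^0)^2\le|V||z|^2$ for every vector $z$. If $\omega$ is a unit eigenvector of $\Sigma$ with eigenvalue $s$, then $|B\omega|^2\le s$, and hence $E(\omega^TB^T\xi^0)^2/s\le|V|$. We use this for the eigenvalues below $1/\ell$ and the preceding display for the others. The result is
$$
E\sup_\omega\Big[2\sum_e\xi_e^0u_e(\omega)-\ell^{-1}\Sigma_V(\omega)\Big]
=\ell\,E[\xi^{0T}B\Sigma^{-1}B^T\xi^0]\le\ell(d\ell+k_0)|V|. \tag{12}
$$

*Step 6: recursion.* Let $\mathcal A'$ consist of the edges left over in Step 1 and the edges with $\vartheta_e<1$. Then $|\mathcal A'|\le|\mathcal A|/2$. For every $\omega$,
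$$
\sum_{\mathcal A}(2\xi_eu_e-u_e^2)-\zeta|\mathcal A||\omega|^2
\le\sum_{\mathcal A'}\big[2\xi_eu_e-(1-\ell^{-1})u_e^2\big]
+\sum_{\text{pieces}}\Big[2\sum_e\xi_e^0u_e-\ell^{-1}\Sigma_V(\omega)\Big].
$$
Take suprema and expectations, and use (9) and (12). The resulting bound does not depend on $\zeta$, so we may let $\zeta\downarrow0$ by monotone convergence. This gives
$$
\Psi^*(m)\le(1-\ell^{-1})^{-1}\Psi^*(m/2)+4N^{1+\chi}\ell(d\ell+k_0).
$$
We have $\Psi^*(m)=0$ for $m<1$, which is reached after at most $2\ell$ halvings, and $(1-\ell^{-1})^{-2\ell}\le16$. Therefore
$$
E|\Pi\xi|^2\le CN\rho^3e^{\chi\ell}(16\rho)^{1/\chi}.
$$
Choose $\chi=[\log(16\rho)/\ell]^{1/2}$, and note that $\log(16\rho)\le Cd\log(d\ell)$. If $\log(16\rho)\le\ell$, the lemma follows. Otherwise it follows from the trivial bound $E|\Pi\xi|^2\le|\mathcal E|\le Ne^\ell$. $\Box$

For scalar differences there is a sharper bound. It is a variant of the localization inequalities for electrical flows of Schild, Rao and Srivastava (2018) and Gurel-Gurevich, Nachmias and Sachdeva (2026). The use of entropy along the heat flow is borrowed from the latter.

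**Lemma 2** If $d=1$ and $u_e(\omega)=a_e(\omega_{v_1}-\omega_{v_2})$ for each edge $e=\{v_1,v_2\}$, then $E|\Pi\xi|^2\le N\log N$.

*Proof.* Let $B$ be the matrix of $u$. Then $B^TB$ is a graph Laplacian, and $f_s^v=e^{-sB^TB}1_v$ is a probability vector. Since $\Pi=2\int_0^\infty Be^{-2sB^TB}B^Tds$,
$$
E|\Pi\xi|^2=2\sum_v\int_0^\infty E\Big(\sum_e\xi_eu_e(f_s^v)\Big)^2ds .
$$
Write $f=f_s^v$, and omit the edges with $u_e(f)=0$. The sum of $f(v_1)+f(v_2)$ over a matching is at most 1. By (8) and the Cauchy–Schwarz inequality within each matching, the integrand is at most
$$
\sum_ea_e^2\frac{[f(v_1)-f(v_2)]^2}{f(v_1)+f(v_2)}
\le\frac12\sum_ea_e^2[f(v_1)-f(v_2)][\log f(v_1)-\log f(v_2)] .
$$
The right side is half the derivative in $s$ of the entropy of $f_s^v$. This entropy starts at zero and never exceeds $\log N$. $\Box$

We return to the notation of Section 2. All losses are bounded, so we may assume that $n$ exceeds a constant depending on $K$.

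By Condition 1 (i)–(ii), the subdensity of $\Gamma(X)$ on $\{\delta=1,\ 0<X\le\tau\}$ lies between $K^{-2}e^{-K}$ and $K$ on $(\Gamma(0),1]$. Apply Chernoff's bound to the counts in $8M$ intervals of equal probability. Outside an event of probability $O(e^{-c\sqrt n})$, it gives
$$
c/M\le\Gamma(t_k)-\Gamma(t_{k-1})\le C/M,\qquad k=1,\ldots,M, \tag{13}
$$
where the constants in (13) do not depend on $r$. The exceptional event contributes at most $C/n$ to the risks. From now on we condition on a grid satisfying (13).

We choose $L$ so large that $(R_k(z))$ is admissible for almost all $z$. Put $S_k=E(Y_k|Z)$ and $\pi_k=E(N_k^c|Z)$. Then
$$
c\le S_k\le1,\qquad |S_{k+1}-S_k|\le C/M,\qquad \pi_k\le C/M .
$$
Conditional independence gives $E(N_k|Z)=E[F(t_k\wedge\tilde T|Z)|Z]$. Since $F=(1-F)R$, this equals
$$
S_kR_k+\int_{[0,t_k)}R(t|Z)\,P(X\in dt,\delta=0|Z).
$$
Thus, for any sequence $y=y(Z)$,
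$$
E[U_k(y)|Z]=S_k(R_k-y_k)+\sum_{l\le k}\pi_l(R_l-y_l)+O(1/M). \tag{14}
$$

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the average of products and the root mean square over the current window. We write $\Delta=R-y$, and $S\Delta$ for the vector $(S_k\Delta_k)$. The letter $\kappa$ stands for $\kappa_n$, or for $J\log n$ if $x(Z)$ takes at most $J$ values.

**Lemma 3** There are $\rho_0>0$ and $C_0$, depending only on $K$, with the following property. Condition on the data used before a run. Suppose that $m\le\rho_0M$, and that there are a function $\eta(z)$ and a number $\sigma$ such that at every update of the run

(i) $\|E(\xi|Z)-S\Delta\|\le\rho_0\|\Delta\|+\eta(Z)$;

(ii) $E(\xi_k^2|Z)\le\sigma^2$ for $k\in I(Z)$;

(iii) the $\|\cdot\|$-distance from $R(Z)$ to $\mathcal C(Z)$ is at most $\eta(Z)$.

Then the output of the run, evaluated at an independent $Z$, satisfies
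$$
E\|\Delta\|^2\le C\Big[E\eta^2+\varepsilon^2+\frac1n+\frac{\sigma^2}{\nu}\Big(\frac{\kappa M}m+q\Big)\Big].
$$

*Proof.* Consider one update, conditionally on the earlier ones. Let $S_*$ be the value of $S_k$ at the first index of the window. By (i),
$$
E(\xi|Z)=S_*\Delta+b,\qquad \|b\|\le C\rho_0\|\Delta\|+\eta .
$$
Put $\mathcal L=ES_*\|\Delta\|^2$ and $\mathcal B=E\|b\|^2+\varepsilon^2+M^{-2}$.

Let case 0 be an independent observation, with its actual response $\xi_0$, and let $\boldsymbol\xi=(\xi_0,\ldots,\xi_\nu)$. Let $\Pi$ be the hat matrix of (5), and $\Pi_{ii}$ its diagonal blocks. Define
$$
\Phi=\frac{E|\Pi\boldsymbol\xi|^2}{m(\nu+1)},\qquad
\Lambda=\frac{E\sum_i\xi_i^T\Pi_{ii}\xi_i}{m(\nu+1)} .
$$
The vector used in the update is $u=(\Pi\boldsymbol\xi)_0-\Pi_{00}\xi_0$. Exchangeability of the cases and $\Pi_{ii}^2\preceq\Pi_{ii}$ give
$$
E\langle\xi_0,u\rangle=\Phi-\Lambda,\qquad E\|u\|^2\le2\Phi+2\Lambda .
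$$
Since $u$ depends on case 0 only through $Z_0$, we also have $E\langle\xi_0,u\rangle=E\langle S_*\Delta+b,u\rangle$. Using $\langle b,u\rangle/2\le\|b\|^2+\|u\|^2/16$, we obtain
$$
ES_*\|\Delta-u/4\|^2\le\mathcal L-\tfrac12(\Phi-\Lambda)+E\|b\|^2+\tfrac18E\|u\|^2
\le\mathcal L-\tfrac14\Phi+\Lambda+\mathcal B. \tag{15}
$$

To bound $\Lambda$, condition on the covariates. Form a graph whose vertices are the $M$ time indices and the $2L^2M$ levels. Each row $(i,k)$ of (5) is an edge joining $k$ to $j(y_k(Z_i))$. By (4), the edges of one case form a matching.

Multiply the response vectors of the cases by independent random signs and divide by $\sigma$. The resulting variables satisfy (8), and the expected squared length of their projection is $\sigma^{-2}E\sum_i\xi_i^T\Pi_{ii}\xi_i$. By Lemma 1, the columns of (5) belonging to $\gamma'$ and $\theta'$ contribute at most $CM\kappa_n$. If $x$ takes $J$ values, the span of these columns lies in the direct sum of $J$ spaces of the type in Lemma 2, and the contribution is at most $CMJ\log n$. The columns belonging to $\beta'$ add at most $q$ dimensions, each contributing at most $m$. Hence
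$$
\Lambda\le C\frac{\sigma^2}\nu\Big(\frac{\kappa M}m+q\Big). \tag{16}
$$

To bound $\Phi$ from below, let $v$ be the right side of (5) at the parameter values $\gamma'_k=\gamma(t_k)$, $\theta'_j=\theta(p_j)$ and $\beta'=\beta$, where $p_j$ has odds $j/(LM)$. By Condition 1 (iii), with $j=j(y_k)$,
$$
v_k=y_k[\theta(F(t_k|Z))-\theta(p_j)]^Tx+O(e(Z)).
$$
As a function of the odds $o$, $\lambda$ equals $\log\log(1+o)$. Its derivative is within constant factors of $1/o$ on $(0,2L]$. By (4), the numbers $R_k$, $y_k$ and $j/(LM)$ are within constant factors of each other, and the last two differ by at most $1/M$. The slope bounds in Condition 1 (iii) now give
$$
v_k=f_k\Delta_k+O(e(Z)+1/M),\qquad c\le f_k\le C .
$$
Consequently $E\langle\xi_0,v\rangle\ge c\mathcal L-C\mathcal B$ and $E\|v\|^2\le C(\mathcal L+\mathcal B)$. All multiples of $v$ belong to the fitted space. For a small constant $s>0$ we therefore have
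$$
\Phi\ge2sE\langle\xi_0,v\rangle-s^2E\|v\|^2\ge c\mathcal L-C\mathcal B. \tag{17}
$$

Projection on $\mathcal C(Z)$ is a contraction. By (iii), the updated error has norm at most $\|\Delta-u/4\|+\eta$. Also
$$
\mathcal B\le C\rho_0^2\mathcal L+2E\eta^2+\varepsilon^2+1/n .
$$
Combine (15) and (17), take $\rho_0$ small, and use $(a+\eta)^2\le(1+s)a^2+(1+s^{-1})\eta^2$ with $s$ small. The expected value of $\mathcal L$ after the update is then at most
$$
(1-c)\mathcal L+C[E\eta^2+\varepsilon^2+n^{-1}+\Lambda].
$$
Initially $\mathcal L\le C$. Choose $C_0$ so that $(1-c)^{C_0\log n}\le1/n$, iterate, and apply (16). $\Box$

*Proof of Proposition 1.* On each of the $r$ windows, the responses are bounded and $R(Z)\in\mathcal C(Z)$. In the sum in (14), the current window contributes at most $(C/r)\|\Delta\|$. Fix $r$ so that $C/r\le\rho_0$ and $1/r\le\rho_0$.

Lemma 3 then applies with $\sigma^2=C$, and with $\eta$ equal to a constant times the sum of $1/M$ and the error norms on the earlier windows. We have $\nu\ge cn/\log n$, and $r$ is a constant. Induction over the windows gives
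$$
E\frac1M\sum_{k=1}^M[\hat R_k(Z)-R_k(Z)]^2\le C\Big[\varepsilon^2+\frac{\kappa+q}\nu\Big], \tag{18}
$$
because the final projection does not increase the error. Together with (13), this proves the bound for $\hat F$.

For the quantiles, fix $z$. We have $(\hat F-F)^2=2\int|F-p|\,dp$, where the integral extends over the values of $p$ between $F$ and $\hat F$. For fixed $p$, the corresponding values of $t$ form, up to endpoints, the interval between $Q(p|z)$ and $\hat Q(p|z)$. On this interval Condition 1 (i) gives
$$
|F(t|z)-p|\ge c|\Gamma(t)-\Gamma(Q(p|z))| ,
$$
and this remains true when the quantile equals $0$ or $\tau$. By Fubini's theorem,
$$
\int(\hat F-F)^2d\Gamma\ge c\int_0^1[\Gamma(\hat Q(p|z))-\Gamma(Q(p|z))]^2dp .\qquad\Box
$$

*Proof of Proposition 2.* We check the hypotheses of Lemma 3 for the run (6). For large $n$ we have $m\le\rho_0M$. Put $\Delta'=R-y'$, and let $\|\Delta'\|_{I'}$ be its root mean square over $I'$.

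By (14), for $k,l\in I'$,
$$
E[U_k(y')-U_l(y')|Z]=S_k\Delta'_k-S_l\Delta'_l+O(\|\Delta'\|_{I'}+1/M).
$$
Averaging over $l$ and subtracting $S_k(y_k-y'_k)$ gives
$$
E(\xi_k|Z)=S_k\Delta_k+O(\|\Delta'\|_{I'}+1/M).
$$

Next, let $k_1$ and $k_2$ be the endpoints of $I'$. If $X<t_{k_1}$, then $\xi_k=0$. If $X\ge t_{k_2}$, then $|\xi_k|\le3Lm'/M$ almost surely. The remaining event has conditional probability at most $Cm'/M$, and $\xi_k$ is bounded. So we may take $\sigma^2=Cm'/M$.

Finally, $\Delta'$ oscillates by at most $Lm'/M$ on $I'$. If $\max_I|\Delta'|\le2Lm'/M$, then $R(Z)\in\mathcal C(Z)$. Otherwise $|\Delta'|\ge\frac12\max_I|\Delta'|$ throughout $I'$. Since $y'\in\mathcal C(Z)$, the distance in (iii) is then at most $2\|\Delta'\|_{I'}$.

Lemma 3 therefore applies with $\eta=C(\|\Delta'\|_{I'}+1/M)$. Let $e_j$ be the expected mean squared error on $I_j(Z)$. Since $m'/m\le A$,
$$
e_j\le Ce_{j-1}+C\Big[\varepsilon^2+\frac{A(\kappa+q)}\nu\Big].
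$$
The starting value $e_0$ is bounded by (18). Now $C^hA\le\exp(C\sqrt{\log n})$ and $\nu\ge cn/(\log n)^{5/2}$. Thus
$$
e_h\le\delta_n^2:=e^{C\sqrt{\log n}}\Big[\varepsilon^2+\frac{\kappa+q}n\Big]. \tag{19}
$$
This holds for every function $k(z)$ determined by data used earlier. By (13), it proves the claim for $\tilde F$.

For the quantile, let $\bar R(s)$, $1\le s\le M$, be the linear interpolation of $(R_k(z))$. Its slope lies between $1/(LM)$ and $L/M$. The map
$$
s\mapsto\Big[s-\frac ML\Big(\bar R(s)-\frac p{1-p}\Big)\Big]_1^M
$$
is therefore a contraction with factor $1-L^{-2}$. Its fixed point $s^*(z)$ solves $\bar R(s)=p/(1-p)$ if a solution exists. Otherwise it is $1$ or $M$, according as $p/(1-p)<R_1$ or $p/(1-p)>R_M$. In every case (13) gives
$$
|\Gamma(t_{\lfloor s^*\rfloor})-\Gamma(Q(p|z))|\le C/M .
$$
Comparing (7) with this map, we find
$$
|s_{j+1}-s^*|\le(1-L^{-2})|s_j-s^*|+\frac ML\big|\tilde R^{(j)}-R_{\lfloor s_j\rfloor}\big|+1 .
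$$
By Minkowski's inequality and (19), after $\lceil L^2\log n\rceil$ steps the $L_2$ norm of $(s-s^*)/M$ is at most $C(\delta_n+1/M)$. Another application of (13) completes the proof. $\Box$

*Proof of Proposition 3.* Let $Z$ be uniform on the $k$ unit vectors, and let $T$ given $Z=z$ be exponential with rate $e^{-\beta^Tz}$. Take $\tau=1$, $\Gamma(t)=t$ and no censoring. Let $\beta$ range over $\{0,a\}^k$, where $a=\frac12\sqrt{k/n}$. These distributions belong to both classes.

Changing one coordinate of $\beta$ changes $F$ by at least $ca^2/k$ in squared $L_2(\Gamma\times\mu)$ distance. The Kullback–Leibler divergence between the corresponding laws of the sample is at most $na^2/k=1/4$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $ca^2$. $\Box$
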